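# Quantile double autoregression with zero and mixed-sign scale coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile double autoregression lets each scale coefficient cross zero at its own quantile level. Its existing estimation theory requires nonzero scale coefficients and a positive conditional density, and for a process with full support these conditions force all scale coefficients to share one sign. This paper removes both conditions, together with the moment condition on the process. The self-weighted conditional quantile estimator is shown to remain root-$n$ normal when some lags are absent from the scale, to slow down to the rate $\sqrt{n/\log n}$ when the signs are mixed, and to have a nonstandard limit when all scale coefficients vanish. A corrected estimator is then constructed. Under a strict monotonicity condition, it converges at the root-$n$ rate to a Gaussian process wherever the scale coefficients are not all zero. Its covariance attains, or comes arbitrarily close to, the lower bound for weighted quantile estimation.

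## 1 Introduction

The double autoregressive (AR) model of Ling (2007) describes the conditional location and scale of a time series through the same lagged observations, and it can be estimated from very heavy-tailed data. Combining it with the quantile autoregression of Koenker and Xiao (2006), Zhu and Li (2022) introduced the quantile double AR model
$$
Q_\tau(y_t\mid\mathcal F_{t-1})=\sum_{i=1}^p\phi_i(\tau)y_{t-i}+S\Big(b(\tau)+\sum_{j=1}^p\beta_j(\tau)y_{t-j}^2\Big),\qquad 0<\tau<1,\tag{1.1}
$$
where $S(v)=\operatorname{sgn}(v)\sqrt{|v|}$ and $\mathcal F_t=\sigma(y_s:s\le t)$. The purpose of $S$ is to free the scale coefficients $b,\beta_1,\dots,\beta_p$ from vanishing at a common level.

The main estimation result of Zhu and Li (2022, Theorem 3) is the root-$n$ normality, at a fixed level, of a conditional quantile estimator (CQE) with self-weights in the sense of Ling (2005). It assumes that every scale coefficient is nonzero, that the conditional density is positive on its support and has a bounded derivative, and that $y_t$ has a fractional moment. Their Remarks 6 and 7 leave open the levels at which scale coefficients vanish and the choice of optimal weights.

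Among related papers, Zhu, Tan, Zheng and Li (2023) obtained process convergence for a quantile GARCH model, which has no square root, again under a positive density and a fractional moment. Jiang, Li and Zhu (2020) allowed null volatility coefficients in quasi-likelihood estimation of a double AR model, where these coefficients are nonnegative. Neither setting contains the singularity of $S$, which is the subject of our first contribution.

**(a)** Section 2 shows that, under full support, a positive density excludes the mixed signs that (1.1) was designed to allow. Section 3 derives the limit of the self-weighted CQE for every sign pattern with $b(\tau)\ne0$. Zero values of $\beta_j(\tau)$ preserve root-$n$ normality. With mixed signs the rate is $\sqrt{n/\log n}$, even if every coefficient is nonzero.

A square-root cusp usually helps estimation: in the almost smooth models of Ibragimov and Has'minskii (1981) it raises the rate to $\sqrt{n\log n}$. Here the conditional density vanishes on the cusp, and the logarithm works in the opposite direction. A different singularity occurs when all scale coefficients are zero, as at the median of a double AR model with symmetric innovations.

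**(b)** Section 3 also gives the limit at such a level and at levels within $O(n^{-1/2})$ of it. In the double AR case the scale coefficients are estimated at rate $n$, with a non-normal limit. The argument draws on Knight (1998) and Kim and Pollard (1990).

In smooth quantile models it is optimal to weight by the conditional density; see Newey and Powell (1990) and Komunjer and Vuong (2010). When all quantiles are modeled, this density can be recovered from the derivatives of the coefficient functions, as in Wang, Chen, Lin and Ying (to appear). In model (1.1), the zero of the density cancels the pole of the gradient exactly.

**(c)** Section 4 uses this cancellation to construct an estimator that is root-$n$ normal, uniformly in $\tau$, as long as one scale coefficient is nonzero. It needs no moment of $y_t$, and no choice of self-weights improves on its best limiting covariance. The construction uses the logarithmically many Newton steps of Y. Zhu (2018) and the numerical Jacobian of Pakes and Pollard (1989).

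Section 5 concludes, and the Appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean norm, $\to_d$ for convergence in distribution, and $c,C$ for generic positive constants. Symmetric matrices are ordered as quadratic forms. Outer probability is used where measurability is in question.

## 2 The model and its conditional density

Let $X_t=(y_{t-1},\dots,y_{t-p})'$. For $x\in\mathbb R^p$, put $z=(1,x_1^2,\dots,x_p^2)'$ and $R=(1+\|x\|^2)^{1/2}$. For $\theta=(\phi',\gamma')'$ with $\gamma=(b,\beta_1,\dots,\beta_p)'$, define
$$
q(x;\theta)=x'\phi+S(z'\gamma),\qquad a(x;\gamma)=\big(2|z'\gamma|^{1/2}x',\,z'\big)'.
$$
Denote the true parameter by $\theta_\tau=(\phi_\tau',\gamma_\tau')'$. Let $Q_\tau(x)=q(x;\theta_\tau)$, $h_\tau(x)=z'\gamma_\tau$ and $a_\tau(x)=a(x;\gamma_\tau)$. Where $h_\tau\ne0$, the gradient of $q$ at $\theta_\tau$ is $\dot q_\tau=a_\tau/(2|h_\tau|^{1/2})$. We often omit the argument $x$; inside expectations and sums over $t$, it is $X_t$.

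**Assumption 1.** The process $\{y_t\}$ is strictly stationary and ergodic, and takes both signs with positive probability. The map $\tau\mapsto\theta_\tau$ is continuous. For all $x$ in a set $\mathcal X$ with $P(X_t\in\mathcal X)=1$, the map $\tau\mapsto Q_\tau(x)$ is the quantile function of a distribution $F(\cdot|x)$ with density $f(\cdot|x)\le\bar f<\infty$. Given $\mathcal F_{t-1}$, $y_t$ has distribution $F(\cdot|X_t)$.

That $y_t$ takes both signs is used only at levels where $\gamma_\tau$ has fewer than two nonzero coordinates. In place of a positive density, we use strict monotonicity in $\tau$.

**Assumption 2.** On a compact interval $I\subset(0,1)$, the map $\tau\mapsto\theta_\tau$ has a continuous derivative $\dot\theta_\tau$, and
$$
D_\tau(x):=a_\tau(x)'\dot\theta_\tau\ge c_0>0\qquad\text{for }\tau\in I,\ x\in\mathcal X.
$$
We say that the *strong form* holds if $D_\tau(x)\ge c_0R^2$.

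The strong form holds, for instance, if $\phi_\tau$ is constant and every coordinate of $\dot\gamma_\tau$ is positive. A double AR model whose innovation density is bounded, continuous and positive satisfies Assumption 2 away from the level where the innovation quantile is zero, even if some $\beta_j$ vanish.

Since $\partial Q_\tau/\partial\tau=D_\tau/(2|h_\tau|^{1/2})$, the conditional density at the $\tau$th quantile is
$$
f_\tau(x)=2|h_\tau(x)|^{1/2}/D_\tau(x).\tag{2.1}
$$
It vanishes wherever $h_\tau$ does. The next result relates this setting to that of Zhu and Li (2022).

**Proposition 1.** *Suppose that Assumption 1 holds and that, for $x\in\mathcal X$, $f(\cdot|x)$ is continuous and positive on $\{0<F(\cdot|x)<1\}$. Let $\tau$ be a level at which no coordinate of $\gamma_\tau$ is zero.*

*(i) If $|h_u(x)|$ is bounded away from zero for $x\in\mathcal X$ and $u$ near $\tau$, then Assumption 2 holds on a neighborhood of $\tau$. This is the case when the coordinates of $\gamma_\tau$ share one sign.*

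*(ii) If $X_t$ has support $\mathbb R^p$, then the coordinates of $\gamma_\tau$ share one sign.*

Zhu and Li (2022, Remark 6) impose the nonzero restriction in order to bound $h_\tau$ away from zero. By (i), Assumption 2 is automatic in that setting. By (ii), models such as the following lie outside it.

**Example 1.** Let $\{u_t\}$ be i.i.d. standard uniform, let $\Phi$ be the standard normal distribution function, and consider
$$
y_t=S\big(\Phi^{-1}(u_t)+u_ty_{t-1}^2/2\big).
$$
Here $b=\Phi^{-1}$, $\beta_1(\tau)=\tau/2$ and $D_\tau=\dot b(\tau)+x^2/2\ge R^2/2$. The transition density is
$$
f(y|x)=\frac{2|y|}{\dot b(u)+x^2/2},\qquad u=F(y|x).
$$
It is jointly continuous and positive for $y\ne0$. It is bounded because $|y|\le|b(u)|^{1/2}+|x|$ and $\dot b=\sqrt{2\pi}\,e^{b^2/2}$.

Compact sets are therefore small, and $E(|y_t|\mid y_{t-1}=x)\le1+|x|/\sqrt2$. The drift criterion (Meyn and Tweedie, 2009, Theorem 15.0.1) gives a stationary ergodic solution, whose density is positive off zero. Assumptions 1 and 2 hold, and $b(\tau)<0<\beta_1(\tau)$ for every $\tau<1/2$.

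## 3 Self-weighted conditional quantile estimation

Let $\rho_\tau(v)=v\psi_\tau(v)$ with $\psi_\tau(v)=\tau-1(v<0)$. Given $y_{1-p},\dots,y_n$, the self-weighted CQE is
$$
\hat\theta_\tau=(\hat\phi_\tau',\hat\gamma_\tau')'\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{t=1}^nw(X_t)\rho_\tau\big(y_t-q(X_t;\theta)\big).
$$

**Assumption 3.** The set $\Theta$ is compact and contains $\theta_\tau$ in its interior at the levels considered. The function $w$ is continuous, and $0<w\le CR^{-3}$.

The set $\Theta$ may contain points with zero scale coefficients. The weight $w=(1+\sum_i|x_i|^3)^{-1}$ of Zhu and Li (2022) satisfies Assumption 3. Define
$$
\Omega_0=E(w^2\dot q_\tau\dot q_\tau'),\qquad\Omega_1=E(wf_\tau\dot q_\tau\dot q_\tau').
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\tau$ is interior to $I$, and $b(\tau)\ne0$. Suppose also that one of the following holds:*

- *(W1) $w\le CR^{-p-8}$;*
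- *(W2) Assumption 2 holds in the strong form and no $\beta_j(\tau)$ is zero.*

*Then $\Omega_1$ is finite and positive definite, and there are two cases.*

*(i) If $b(\tau)\beta_j(\tau)\ge0$ for all $j$, then*
$$
\sqrt n(\hat\theta_\tau-\theta_\tau)\to_dN\big(0,\tau(1-\tau)\Omega_1^{-1}\Omega_0\Omega_1^{-1}\big).
$$

*(ii) If $b(\tau)\beta_j(\tau)<0$ for some $j$, and $f(y|x)$ has a bounded continuous version on $\mathbb R^{p+1}$, then*
$$
\sqrt{\frac n{\log n}}\,(\hat\theta_\tau-\theta_\tau)\to_dN\big(0,\tau(1-\tau)\Omega_1^{-1}\Lambda\Omega_1^{-1}\big),
$$
*where $\Lambda=\operatorname{diag}(0_{p\times p},\Lambda_0)$ and*
$$
\Lambda_0=\frac14\int_{\{h_\tau=0\}}\frac{w^2(x)\,zz'\,\pi(x)}{\|\nabla h_\tau(x)\|}\,d\sigma(x).
$$
*Here $\pi$ is the continuous density of $X_t$, and $\sigma$ is surface measure (counting measure if $p=1$). The matrix $\Lambda$ has rank $p$ unless $\pi$ vanishes on the whole surface.*

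**Remark 1.** In Example 1, with the weight of Zhu and Li (2022), the self-weighted CQE fails to be root-$n$ consistent at every level below the median. This does not contradict their theorem, whose density assumption is violated there. It shows that the conclusion of that theorem cannot be extended to mixed signs for the same estimator.

We next consider a level with $\gamma_\tau=0$. As in Knight (1998), the rate depends on the local order of the distribution function.

**Assumption 4.** There are $\alpha\in[1,2]$ and a positive function $\kappa$ such that, for $x\in\mathcal X$, the difference $F(x'\phi_\tau+s|x)-\tau$ is bounded in absolute value by $C|s|^\alpha$ for all $s$, and equals $\kappa(x)\operatorname{sgn}(s)|s|^\alpha\{1+o(1)\}$ as $s\to0$.

This holds with $\alpha=1$ if $f(\cdot|x)$ is continuous and positive at $x'\phi_\tau$, as in the double AR model. It holds with $\alpha=2$ and $\kappa=1/(z'\dot\gamma_\tau)$ if the strong form of Assumption 2 holds around $\tau$; see the end of the proof of Theorem 2.

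For $v=(v_1',v_2')'\in\mathbb R^p\times\mathbb R^{p+1}$, put $m_v(x)=q(x;v)$. Let $\mathbb G$ be a centered continuous Gaussian process with covariance $\tau(1-\tau)E(w^2m_vm_{v^*})$.

**Theorem 2.** *Suppose that $\gamma_\tau=0$ and Assumptions 1, 3 and 4 hold. Let $\tau_n=\tau+\mu/\sqrt n$ for a fixed $\mu\in\mathbb R$. Then*
$$
\big(n^{1/(2\alpha)}(\hat\phi_{\tau_n}-\phi_\tau),\ n^{1/\alpha}\hat\gamma_{\tau_n}\big)\to_d(\hat v_1,\hat v_2),
$$
*where $\hat v$ is the almost surely unique minimizer of*
$$
V(v)=-\mathbb G(v)-\mu E(wm_v)+\frac{E(w\kappa|m_v|^{1+\alpha})}{1+\alpha}.
$$
*If $\alpha=1$ and $\mu=0$, then $\hat v_2$ is almost surely nonzero and is not normally distributed.*

**Remark 2.** Theorem 2 addresses the difficulty near the median reported in Remark 6 of Zhu and Li (2022). In a double AR model the estimated scale coefficients there have error of order $1/n$. What breaks down is the normal approximation.

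## 4 Root-$n$ estimation for all sign patterns

By (2.1), the density-weighted gradient is
$$
f_\tau\dot q_\tau=a_\tau/D_\tau,
$$
and the right side has no singularity at $h_\tau=0$. We therefore use it directly in an estimating equation. For a fixed $\varepsilon\ge0$ and $\eta=(\gamma,\zeta)\in\mathbb R^{p+1}\times\mathbb R^{2p+1}$, let
$$
g(x;\eta)=\frac{a(x;\gamma)}{|a(x;\gamma)'\zeta|+\varepsilon R^6}.
$$
Choose $k_n\to0$ with $n^{1/4}k_n\to\infty$, for example $k_n=n^{-1/5}$. From the self-weighted CQE, compute
$$
\hat\eta_\tau=\Big(\hat\gamma_\tau,\ \frac{\hat\theta_{\tau+k_n}-\hat\theta_{\tau-k_n}}{2k_n}\Big),\qquad
\hat M_\tau(\theta)=\frac1n\sum_{t=1}^ng(X_t;\hat\eta_\tau)\psi_\tau\big(y_t-q(X_t;\theta)\big).
$$
With $\iota_j$ the $j$th unit vector, let $\hat J_\tau$ be the matrix whose $j$th column is
$$
\{\hat M_\tau(\hat\theta_\tau-k_n\iota_j)-\hat M_\tau(\hat\theta_\tau+k_n\iota_j)\}/(2k_n).
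$$
Starting from $\theta^{(0)}=\hat\theta_\tau$, iterate
$$
\theta^{(m+1)}=\theta^{(m)}+\hat J_\tau^{-1}\hat M_\tau(\theta^{(m)}).
$$
The *corrected estimator* is $\tilde\theta_\tau=\theta^{(\lceil\log n\rceil)}$. If some quantity above is undefined, set $\tilde\theta_\tau=\hat\theta_\tau$; this event has probability tending to zero.

Let $\eta_\tau=(\gamma_\tau,\dot\theta_\tau)$, $g_\tau=g(\cdot;\eta_\tau)$, $J_\tau=E(g_\tau a_\tau'/D_\tau)$, and
$$
Z_n(\tau)=\frac1{\sqrt n}\sum_{t=1}^ng_\tau(X_t)\psi_\tau\big(y_t-Q_\tau(X_t)\big).
$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and let $T$ be a compact interval in the interior of $I$ on which $\gamma_\tau\ne0$. Take any $\varepsilon>0$; under the strong form of Assumption 2, $\varepsilon=0$ is also allowed. Then $J_\tau$ is positive definite, and*
$$
\sup_{\tau\in T}\big\|\sqrt n(\tilde\theta_\tau-\theta_\tau)-J_\tau^{-1}Z_n(\tau)\big\|=o_p(1).
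$$
*The process $\sqrt n(\tilde\theta_\tau-\theta_\tau)$ converges weakly, in the uniform norm on $T$, to a centered Gaussian process with covariance*
$$
(\tau\wedge u-\tau u)\,J_\tau^{-1}E(g_\tau g_u')J_u^{-1}.
$$
*Replacing $J_\tau$ by $\hat J_\tau$, $\eta_\tau$ by $\hat\eta_\tau$ and the expectation by a sample mean gives a uniformly consistent estimator of this covariance.*

Denote the limiting covariance at level $\tau$ by $\Sigma_\varepsilon(\tau)$.

**Corollary 1.** *Under the conditions of Theorem 3, $\Sigma_\varepsilon(\tau)$ converges to a limit $\Sigma_*(\tau)$ as $\varepsilon\downarrow0$. For every choice of nonnegative $\mathcal F_{t-1}$-measurable weights such that $\Omega_0$ is finite and $\Omega_1$ is finite and invertible,*
$$
\Sigma_*(\tau)\le\tau(1-\tau)\Omega_1^{-1}\Omega_0\Omega_1^{-1}.
$$
*Under the strong form of Assumption 2 the bound is attained at $\varepsilon=0$:*
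$$
\Sigma_0(\tau)=\Sigma_*(\tau)=\tau(1-\tau)\{E(a_\tau a_\tau'/D_\tau^2)\}^{-1}.
$$

**Remark 3.** Compared with Theorem 3 of Zhu and Li (2022), the condition $\min\{|b|,|\beta_1|,\dots,|\beta_p|\}>0$ has become $\max\{|b|,|\beta_1|,\dots,|\beta_p|\}>0$. Positivity and differentiability of the density and the fractional moment are no longer assumed, and the convergence is uniform in $\tau$. The interval $T$ may contain levels at which individual coefficients cross zero.

**Remark 4.** Corollary 1 compares estimators based on the quantile restriction at one level. Pooling restrictions across levels may reduce the variance further, as Wang et al. (to appear) show for linear models.

## 5 Conclusion and discussion

The signed square root in the quantile double AR model produces both a pole in the gradient and a zero in the conditional density. The self-weighted CQE pays for the pole with a logarithmic loss when signs are mixed. The corrected estimator cancels the two and recovers root-$n$ inference without moments. Theorem 2 supplies the limit where all scale coefficients vanish.

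Some questions remain. Levels with $b(\tau)=0$ and $\gamma_\tau\ne0$ are covered for the corrected estimator only. Tangential crossings, at which neither Assumption 2 nor Assumption 4 holds, are not treated. The results are asymptotic, and the finite-sample choice of $k_n$ and $\varepsilon$ has not been studied.

## Appendix: Technical proofs

We prove the main results first, and then the four lemmas on which they rely. The following standard results are used.

- *Uniform ergodic theorem* (Ranga Rao, 1962). Stationary ergodic averages of a bounded function that is continuous in a compact parameter converge almost surely, uniformly in the parameter.
- *Martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1). A martingale array is asymptotically normal if its increments are bounded by constants tending to zero and its conditional covariance converges in probability to a constant.
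- *Argmin theorem* (van der Vaart and Wellner, 1996, Theorem 3.2.2). If processes converge weakly on compact sets to a continuous process with a unique minimizer, then minimizers that are $O_p(1)$ converge to it in distribution.

Write $E_t^\circ=E(\cdot\mid\mathcal F_{t-p-1})$. Given $\mathcal F_{t-p-1}$, the vector $X_t$ has a density bounded by $\bar f^p$. For real $h$ and $s$,
$$
|S(h+s)-S(h)|\le\frac{2|s|}{\sqrt{|h+s|}+\sqrt{|h|}}\le\frac{3|s|}{\sqrt{|h|+|s|}}.
$$
Since $\|z\|\le R^2$, it follows that for $\theta,\theta^*$ in a bounded set with $\|\theta^*-\theta\|\le r\le C$,
$$
|q(x;\theta^*)-q(x;\theta)|\le\frac{CrR^2}{\sqrt{|z'\gamma|+rR^2}}\le CR\sqrt r.\tag{A.1}
$$
The linear part of $q$ is absorbed here because $|z'\gamma|+rR^2\le CR^2$.

At a level $\tau$, put $e_t=y_t-Q_\tau(X_t)$, $\psi_t=\psi_\tau(e_t)$ and $\Delta_t(u)=q(X_t;\theta_\tau+u)-Q_\tau(X_t)$. The identity of Knight (1998) gives
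$$
\xi_t(u):=w\{\rho_\tau(e_t-\Delta_t(u))-\rho_\tau(e_t)\}=-w\Delta_t(u)\psi_t+wB_t(u),\tag{A.2}
$$
where $B_t(u)=\int_0^{\Delta_t(u)}\{1(e_t\le s)-1(e_t\le0)\}ds$. This term satisfies $E(B_t^2\mid\mathcal F_{t-1})\le2\bar f|\Delta_t|^3$. Write $\sum_t\xi_t(u)=A_n(u)+N_n(u)$, where
$$
A_n(u)=\sum_tE\{\xi_t(u)\mid\mathcal F_{t-1}\}=\sum_tw\int_0^{\Delta_t(u)}\{F(Q_\tau+s|X_t)-\tau\}\,ds\tag{A.3}
$$
and $N_n(u)$ is a martingale. Finally, let $G(x;\theta)=F(q(x;\theta)|x)$.

### Proof of Proposition 1

For $x\in\mathcal X$, the map $u\mapsto Q_u(x)$ is continuously differentiable, with derivative at least $1/\bar f$. By Lemma 1(ii), there are $2p+1$ points of $\mathcal X$ at which $h_\tau\ne0$ and the vectors $\dot q_\tau$ are linearly independent. Apply the inverse function theorem to the values of $q$ at these points. Since $\theta_u$ is continuous, it is continuously differentiable near $\tau$. Then $D_u\ge2|h_u|^{1/2}/\bar f$ wherever $h_u\ne0$, which proves (i).

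For (ii), suppose that the signs are mixed at $\tau$, and hence at all $u$ near $\tau$. Suppose first that $h_u(x)=0$ and $z'\dot\gamma_u\ne0$ for some such $u$ and some $x$. By the implicit function theorem and the denseness of $\mathcal X$, we may take $x\in\mathcal X$. Then $|Q_{u+s}(x)-Q_u(x)|$ has exact order $|s|^{1/2}$, which contradicts differentiability.

Thus $z'\gamma_u=0$ implies $z'\dot\gamma_u=0$. The positive multiples of the vectors $z$ cover the open positive orthant, and this orthant meets $\gamma_u^\perp$ in a nonempty relatively open set. Hence $\dot\gamma_u$ is parallel to $\gamma_u$, so the direction of $\gamma_u$ is constant near $\tau$.

Choose $x$ with $h_\tau(x)=0$. Then $Q_u(x)+Q_u(-x)=0$ for all $u$ near $\tau$. On the other hand, $Q_u-Q_v\ge(u-v)/\bar f$ for $u>v$ holds on $\mathcal X$, and by continuity on $\mathbb R^p$. This is a contradiction. ∎

### Proof of Theorem 1

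Put $\ell_n=1$ in case (i) and $\ell_n=\log n$ in case (ii), and let $\delta_n=(\ell_n/n)^{1/2}$. In Lemma 2, take $L=R^2$ under (W1) and $L=1$ under (W2). The function $\bar w=wR^3L^2$ is then bounded, and $w^2R^6\le C\bar w$.

*Step 1: small values of $z'\gamma$.* We claim that, for $\gamma$ near $\gamma_\tau$ and all $r>0$,
$$
E_t^\circ\{\bar w\,1(|z'\gamma|\le r)\}\le Cr.\tag{A.4}
$$
It suffices to consider small $r$.

Under (W1), $\bar w\le CR^{-p-1}$. Since $|b|\ge c$, the event in (A.4) implies $|\beta_j|x_j^2\ge c$ for some $j$. Fix the other coordinates and substitute $s=|\beta_j|x_j^2$. The integral of $|x_j|^{-1}$ over the corresponding section is then at most $Cr$. Moreover,
$$
R^{-p-1}\le|x_j|^{-1}\Big(1+\sum_{i\ne j}x_i^2\Big)^{-p/2},
$$
and the last factor is integrable over $\mathbb R^{p-1}$. The bounded conditional density of $X_t$ gives (A.4).

Under (W2), let $Y$ have a density bounded by $\bar f$, and let $c\le|\beta|\le C$. For every real $k$,
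$$
P(|k+\beta Y^2|\le r)\le C\min(r^{1/2},\,r|k|^{-1/2}).
$$
Integrating tail probabilities, and bounding the minimum by the geometric mean for the first bound, gives
$$
E|k+\beta Y^2|^{-1/2}\le1+C|k|^{-1/4},\qquad E|k+\beta Y^2|^{-1/4}\le C.
$$
Apply these three inequalities successively to the conditional laws of $y_{t-1}$, $y_{t-2}$ and $y_{t-3}$. If $p<3$, stop after $p$ steps, when $k=b$ is bounded away from zero. This proves (A.4).

Summing (A.4) over dyadic ranges gives, for $0<r\le1$,
$$
E_t^\circ\frac{\bar w}{(|z'\gamma|+r)^m}\le
\begin{cases}C,&m=1/2,\\ C\log(e/r),&m=1,\\ Cr^{1-m},&m=3/2,\ 2.\end{cases}\tag{A.5}
$$
In particular, $E(\bar w|h_\tau|^{-1/2})<\infty$. Therefore $\Omega_1=E\{wa_\tau a_\tau'/(2|h_\tau|^{1/2}D_\tau)\}$ is finite. It is positive definite by Lemma 1(ii).

*Step 2: the rate.* Let $\delta_n\le\delta\le r_0$ for a small constant $r_0$. Take $\|u\|\le\delta$, and let $\gamma$ be the scale part of $\theta_\tau+u$. By (A.1), the oscillation of $\xi_t$ within distance $r\le2\delta$ of $u$ has an upper bound $O_t\le C\sqrt\delta$ with
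$$
O_t^2\le Cr^2\bar wR^{-2}/(|z'\gamma|+r).
$$
In case (ii), (A.5) gives $E_t^\circ O_t^2\le Cr^2\log(e/r)\le Cr\delta\ell_n$.

In case (i), $|h_\tau|\ge|b(\tau)|$. Hence $|z'\gamma|<|b(\tau)|/2$ forces $R^{-2}\le C\delta$, and so $E_t^\circ O_t^2\le Cr^2\{1+\delta\log(e/r)\}\le Cr\delta\ell_n$.

Apply Lemma 3 with $\varsigma=C\delta\sqrt{\ell_n}$ and $B=C\sqrt\delta$. For $1/n\le\lambda\le1$,
$$
E\sup|N_n(u)-N_n(u^*)|\le C\delta\sqrt{n\ell_n}\,\big(\lambda^{1/8}+n^{-1/4}\log^2n\big),\tag{A.6}
$$
where the supremum is over $\|u\|,\|u^*\|\le\delta$ with $\|u-u^*\|\le2\lambda\delta$.

Put $\hat u=\hat\theta_\tau-\theta_\tau$. By Lemma 4, with probability tending to one, $\|\hat u\|\le r_0/2$ and $cn\|\hat u\|^2\le A_n(\hat u)\le|N_n(\hat u)|$. By (A.6) and Markov's inequality, the probability that this happens with $2^j\delta_n<\|\hat u\|\le2^{j+1}\delta_n$ is at most $C2^{-j}$. Summing over large $j$ gives $\hat u=O_p(\delta_n)$.

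*Step 3: the local expansion.* Let $v$ range over a compact set, and consider the summand of (A.3) at $u=\delta_nv$, divided by $\delta_n^2$. At each $x\in\mathcal X$ with $h_\tau(x)\ne0$, it converges uniformly in $v$ to $wf_\tau(v'\dot q_\tau)^2/2$. By (A.1) and Lemma 2(ii), it is dominated by the integrable function $C\bar w|h_\tau|^{-1/2}$. Dominated convergence and the ergodic theorem yield
$$
\sup_v\big|\ell_n^{-1}A_n(\delta_nv)-v'\Omega_1v/2\big|=o_p(1).\tag{A.7}
$$

Define the truncated gradient and its score by
$$
d_n(x)=\Big(x',\ \frac{z'\,1(|h_\tau|>\delta_n)}{2|h_\tau|^{1/2}}\Big)',\qquad W_n=\frac1{\sqrt{n\ell_n}}\sum_twd_n\psi_t.
$$
Treating $|s|\le|h|/2$ and $|s|>|h|/2$ separately shows that
$$
\big|S(h+s)-S(h)-s/(2|h|^{1/2})\big|\le C|s|^{3/2}/|h|.
$$
Hence
$$
w^2\{\Delta_t(\delta_nv)-\delta_nv'd_n\}^2\le C\bar w\big\{\delta_n^3h_\tau^{-2}1(|h_\tau|>\delta_n)+\delta_n1(|h_\tau|\le\delta_n)\big\}.
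$$
The expectation of the right side is $O(\delta_n^3)$ in case (i). In case (ii) it is $O(\delta_n^2)$, by (A.4) and (A.5). In both cases it is $o(\delta_n^2\ell_n)$.

Also, (A.1) and (A.5) give $E\{w^2B_t^2(\delta_nv)\}\le C\delta_n^{5/2}=o(1/n)$. By (A.2) and the orthogonality of martingale differences,
$$
\ell_n^{-1}N_n(\delta_nv)=-v'W_n+o_p(1)\qquad\text{for each }v.\tag{A.8}
$$

*Step 4: the limit of $W_n$.* The increments of $W_n$ are bounded by $C(n\delta_n)^{-1/2}\to0$. Its conditional covariance is $\tau(1-\tau)n^{-1}\sum_t\Gamma_{nt}$, where $\Gamma_{nt}=w^2d_nd_n'/\ell_n$. In case (i), $d_n=\dot q_\tau$ for large $n$ and $w\dot q_\tau$ is bounded, so the average converges to $\Omega_0$.

In case (ii), $\|\Gamma_{nt}\|\le C/\delta_n$, and $E_t^\circ\|\Gamma_{nt}\|\le C$ by (A.5). The variables $\Gamma_{nt}-E_t^\circ\Gamma_{nt}$ are uncorrelated at lags exceeding $p$. Their average therefore has mean square at most $C/(n\delta_n)\to0$.

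It remains to find the limit of $E_t^\circ\Gamma_{nt}$. By (A.5), all blocks except the scale block tend to zero. The part of the scale block coming from $R>M$ is at most $CM^{-2}$, uniformly in $n$.

The conditional density $\pi_t$ of $X_t$ given $\mathcal F_{t-p-1}$ is a product of $p$ transition densities. It is thus bounded and continuous, and so is $\pi=E\pi_t$. On $\{|h_\tau|<|b(\tau)|\}$ we have $\nabla h_\tau\ne0$. For a continuous, compactly supported $k$, the map $s\mapsto\int_{h_\tau=s}k\,\|\nabla h_\tau\|^{-1}d\sigma$ is therefore continuous near zero. Since $2\log(1/\delta_n)/\log n\to1$, the coarea formula gives
$$
\frac1{\log n}\int_{|h_\tau|>\delta_n}\frac{k(x)}{|h_\tau(x)|}\,dx\to\int_{h_\tau=0}\frac{k}{\|\nabla h_\tau\|}\,d\sigma.
$$
Apply this to $w^2zz'\pi_t/4$, multiplied by a continuous cutoff equal to one on $R\le M$, and then let $M\to\infty$. It follows that $E_t^\circ\Gamma_{nt}$ converges almost surely and boundedly, hence in $L^1$, to the matrix $\Lambda$ with $\pi_t$ in place of $\pi$. Stationarity, the ergodic theorem and Fubini's theorem now give $n^{-1}\sum_t\Gamma_{nt}\to\Lambda$ in probability.

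Thus $W_n\to_dW$, where $W$ is centered normal with covariance $\tau(1-\tau)\Omega_0$ in case (i) and $\tau(1-\tau)\Lambda$ in case (ii). By (A.6)–(A.8), the process $\ell_n^{-1}\sum_t\xi_t(\delta_nv)$ converges weakly on compact sets to $-v'W+v'\Omega_1v/2$. Step 2 and the argmin theorem give $\hat u/\delta_n\to_d\Omega_1^{-1}W$.

*Step 5: the rank.* Clearly $\Lambda_0\gamma_\tau=0$. Suppose that $\pi>0$ at some point of the surface. We may assume that this point has no zero coordinate, by perturbing its zero coordinates and readjusting one with $\beta_jx_j\ne0$. Near it, $x\mapsto z$ maps the surface onto a relatively open subset of the affine space $\{\iota_1'z=1,\ \gamma_\tau'z=0\}$. This subset spans $\gamma_\tau^\perp$, so $\Lambda_0$ has rank $p$. ∎

### Proof of Theorem 2

Write $r\circ v=(rv_1',r^2v_2')'$ and $[v]=\|v_1\|+\|v_2\|^{1/2}$. For $r>0$, we have $[r\circ v]=r[v]$ and $\Delta_t(r\circ v)=rm_v(X_t)$. Since $\rho_{\tau_n}(e)=\rho_\tau(e)+\mu e/\sqrt n$, the vector $\hat u=\hat\theta_{\tau_n}-\theta_\tau$ minimizes
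$$
A_n(u)+N_n(u)-\mu n^{-1/2}\sum_tw\Delta_t(u).\tag{A.9}
$$
It tends to zero by Lemma 4(i).

Let $v$ range over a compact set. By Assumption 4, the summand of $r^{-1-\alpha}A_n(r\circ v)$ is bounded by $CwR^{1+\alpha}\le C$. For each $x$, it converges as $r\downarrow0$ to $w\kappa|m_v|^{1+\alpha}/(1+\alpha)$, uniformly in $v$. Denote the expectation of this limit by $K(v)$. Dominated convergence and the ergodic theorems give
$$
\lim_{r_0\downarrow0}\limsup_{n\to\infty}\sup_{0<r\le r_0,\ v}\Big|\frac{A_n(r\circ v)}{nr^{1+\alpha}}-K(v)\Big|=0\quad\text{a.s.}\tag{A.10}
$$
By Lemma 1(i), $K$ has a positive minimum on $\{[v]=1\}$. For some $r_0$, therefore, $A_n(u)\ge cn[u]^{1+\alpha}$ on $[u]\le r_0$ with probability tending to one.

On compact sets of $v$, the function $\xi_t(r\circ v)/r$ is bounded and Hölder continuous of order $1/2$, with deterministic constants. Lemma 3 gives
$$
E\sup_{\|v-v^*\|\le\lambda}|N_n(r\circ v)-N_n(r\circ v^*)|\le Cr(\lambda^{1/8}\sqrt n+\log^2n).\tag{A.11}
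$$
The last two terms of (A.9) thus have expected supremum at most $Cr\sqrt n$ in absolute value over $[u]\le r$. Put $r_n=n^{-1/(2\alpha)}$. As in Step 2 of the previous proof, the range $2^jr_n<[\hat u]\le2^{j+1}r_n$ contributes probability at most $C2^{-j\alpha}$. Hence $[\hat u]=O_p(r_n)$.

Set $u=r_n\circ v$ in (A.9) and divide by $\sqrt nr_n=nr_n^{1+\alpha}$. The centered sum of the terms $wB_t$ then has variance $O(r_n)$. The martingale central limit theorem applies to $n^{-1/2}\sum_twm_v\psi_t$. Together with (A.10) and (A.11), this gives weak convergence to $V$ on compact sets, and also the existence of a continuous version of $\mathbb G$.

Since $\mathbb G(r\circ v)=r\mathbb G(v)$ and $K(r\circ v)=r^{1+\alpha}K(v)$, the process $V$ tends to infinity with $\|v\|$. By Lemma 1(i), $V(v)-V(v^*)$ has positive variance whenever $v\ne v^*$. A continuous Gaussian process with this property, on a $\sigma$-compact metric space, almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). The argmin theorem now gives the stated limit.

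Next let $\alpha=1$ and $\mu=0$, and write $|k|_*^2=E(w\kappa k^2)$. Let $x'P(v_2)$ be the projection of $S(z'v_2)$ on the linear functions in this norm. Put
$$
k(v_2)=S(z'v_2)-x'P(v_2),\qquad\mathbb G^\perp(v_2)=\mathbb G(-P(v_2),v_2).
$$
Then $V$ is the sum of a function of $v_1+P(v_2)$ and of $-\mathbb G^\perp(v_2)+|k(v_2)|_*^2/2$. For real $r$, replacing $v_2$ by $r|r|v_2$ multiplies both $k$ and $\mathbb G^\perp$ by $r$. Optimality in $r$ shows that the minimum of the second function is $-|k(\hat v_2)|_*^2/2$. Comparing with its minimum along the line through $\iota_1$ gives
$$
C\|\hat v_2\|\ge|k(\hat v_2)|_*^2\ge\mathbb G^\perp(\iota_1)^2/|k(\iota_1)|_*^2.
$$
The right side is a positive multiple of a $\chi_1^2$ variable. So $\hat v_2\ne0$ almost surely, and its tail is heavier than that of any normal vector.

Finally, we verify the claim about $\alpha=2$ made after Assumption 4. Under the strong form, $Q_{\tau+s}-Q_\tau=S(sz'\dot\gamma_\tau)\{1+o(1)\}$, and inversion gives $\kappa=1/(z'\dot\gamma_\tau)$. Lemma 2(i) gives $|Q_{\tau+s}-Q_\tau|\ge c|s|^{1/2}$ for $|s|\le d$, where $d\in(0,1)$ is a constant. Thus $\min\{|F(Q_\tau+r|x)-\tau|,d\}\le Cr^2$, which implies the required uniform bound. ∎

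### Proof of Theorem 3

Take $L=R^2$ if $\varepsilon>0$ and $L=1$ if $\varepsilon=0$. For a small $r_1>0$, let $\mathcal N$ be the set of $(\theta,\eta)$ with $\|\theta-\theta_\tau\|\le r_1$ and $\|\eta-\eta_\tau\|\le r_1$ for some $\tau\in T$.

*Step 1: bounds on $g$.* We have $\|a\|\le CR^2$ and $\|a(x;\gamma)-a(x;\gamma^*)\|\le CR^2\|\gamma-\gamma^*\|^{1/2}$. On $\mathcal N$, for $x\in\mathcal X$, the denominator of $g$ is at least $cR^2L^2$. This is immediate if $\varepsilon>0$. If $\varepsilon=0$, it follows from $|a'\zeta-D_\tau|\le CR^2\sqrt{r_1}$. Hence
$$
\|g(x;\eta)\|\le CL^{-2},\qquad\|g(x;\eta)-g(x;\eta^*)\|\le C\|\eta-\eta^*\|^{1/2}.\tag{A.12}
$$
In particular, $g_\tau a_\tau'/D_\tau$ is bounded and continuous in $\tau$. It is a positive multiple of $a_\tau a_\tau'$. By Lemma 1(ii), $J_\tau$ is continuous and positive definite on $T$.

*Step 2: equicontinuity.* Define
$$
\nu_n(\theta,\eta)=n^{-1/2}\sum_tg(X_t;\eta)\{G(X_t;\theta)-1(y_t<q(X_t;\theta))\},
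$$
so that $\nu_n(\theta_\tau,\eta_\tau)=Z_n(\tau)$. By (A.1) and (A.12), the oscillation of $g\,1(y_t<q)$ within distance $r$ of $(\theta,\eta)$ is at most
$$
O_t=C\sqrt r+CL^{-2}\,1\big(|y_t-q(X_t;\theta)|\le CR\sqrt r\big).
$$
We claim that $E(O_t^2\mid\mathcal F_{t-1})\le C\sqrt r$. It suffices to treat small $r$. If $\varepsilon>0$, the claim follows from $f\le\bar f$ and $L^{-4}R\le1$.

If $\varepsilon=0$, Lemma 2(i) gives $|Q_u-Q_v|\ge cR|u-v|$ on $I$. Thus $F(\cdot|x)$ has Lipschitz constant $C/R$ on $\{Q_u(x):u\in I\}$, and this set contains all points within $cR$ of $Q_\tau(x)$ for $\tau\in T$. For small $r_1$ and $r$, by (A.1), it contains the interval appearing in $O_t$. The claim follows.

By Lemma 3, $\nu_n$ is asymptotically uniformly equicontinuous on $\mathcal N$. As $(\theta_\tau,\eta_\tau)$ is continuous in $\tau$, the same holds for $Z_n$ on $T$. By the martingale central limit theorem, $Z_n$ converges weakly to a centered Gaussian process with covariance $(\tau\wedge u-\tau u)E(g_\tau g_u')$.

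*Step 3: linearization.* Let $\omega_r(x)$ be the supremum of
$$
\big\|g(x;\eta)\{G(x;\theta_\tau+u)-\tau\}-g_\tau a_\tau'u/D_\tau\big\|\big/\|u\|
$$
over $\tau\in T$, $0<\|u\|\le r$ and $\|\eta-\eta_\tau\|\le r$. By (A.12) and Lemma 2(ii), $\omega_r\le C$. By Lemma 2(iii), $\omega_r(x)\to0$ as $r\downarrow0$. For any $r_n\to0$, therefore, $n^{-1}\sum_t\omega_{r_n}(X_t)\to0$ in $L^1$.

Combine this with Step 2 and the uniform ergodic theorem for $g_\tau a_\tau'/D_\tau$. We obtain
$$
\frac1n\sum_tg(X_t;\eta)\psi_\tau\big(y_t-q(X_t;\theta_\tau+u)\big)=\frac{Z_n(\tau)}{\sqrt n}-J_\tau u+o_p(1)\,(n^{-1/2}+\|u\|),\tag{A.13}
$$
where the $o_p(1)$ term is uniform over $\tau\in T$, $\|u\|\le r_n$ and $\|\eta-\eta_\tau\|\le r_n$.

*Step 4: the iteration.* Apply Lemma 4(ii) on a slightly larger interval than $T$. Since $n^{-1/4}=o(k_n)$ and $\dot\theta_\tau$ is uniformly continuous, $\sup_T\|\hat\eta_\tau-\eta_\tau\|=o_p(1)$. Choose $r_n\to0$ so slowly that this supremum is $o_p(r_n)$ and $k_n=o(r_n)$. Evaluating (A.13) at $\hat\theta_\tau\pm k_n\iota_j$ gives $\sup_T\|\hat J_\tau-J_\tau\|=o_p(1)$.

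Put $u_m=\theta^{(m)}-\theta_\tau$ and $u_*=n^{-1/2}J_\tau^{-1}Z_n(\tau)$. Whenever $\|u_m\|\le r_n$, (A.13) gives
$$
u_{m+1}-u_*=\hat J_\tau^{-1}(\hat J_\tau-J_\tau)(u_m-u_*)+o_p(1)(n^{-1/2}+\|u_m\|).
$$
Since $\sup_T\|u_*\|=O_p(n^{-1/2})$, there is a sequence $\chi_n=o_p(1)$, independent of $m$ and $\tau$, such that
$$
\|u_{m+1}-u_*\|\le\chi_n(\|u_m-u_*\|+n^{-1/2}).
$$
With probability tending to one, $\chi_n\le1/4$ and $\|u_0\|+2\|u_*\|+n^{-1/2}\le r_n$ throughout $T$. On this event, induction shows that $\|u_m\|\le r_n$ for all $m$, and that
$$
\|u_m-u_*\|\le4^{-m}\|u_0-u_*\|+2\chi_nn^{-1/2}.
$$
For $m=\lceil\log n\rceil$ we have $4^{-m}\le1/n$. This proves the expansion, and the weak convergence follows from Step 2. Consistency of the covariance estimator follows from that of $\hat J_\tau$ and $\hat\eta_\tau$, from (A.12), and from the uniform ergodic theorem. ∎

### Proof of Corollary 1

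Put $s=a_\tau/D_\tau$ and $\chi=D_\tau/(D_\tau+\varepsilon R^6)$. Then $g_\tau=\chi s$ and $J_\tau=E(\chi ss')$. As $\varepsilon\downarrow0$, $\chi$ increases to one, so $\tau(1-\tau)J_\tau^{-1}$ decreases to a limit $\Sigma_*$. Since $\chi^2\le\chi$, we have $\Sigma_\varepsilon\le\tau(1-\tau)J_\tau^{-1}$.

Let $k$ be a square-integrable random vector for which $K=E(ks')$ exists and is invertible. The matrix Cauchy–Schwarz inequality gives
$$
E(\chi ks')\,J_\tau^{-1}\,E(\chi sk')\le E(kk').
$$
Letting $\varepsilon\downarrow0$ yields $\Sigma_*\le\tau(1-\tau)K^{-1}E(kk')(K^{-1})'$.

The choice $k=w\dot q_\tau$ has $K=\Omega_1$ and gives the stated bound. The choice $k=g_\tau$ at a fixed $\varepsilon$ gives $\Sigma_*\le\Sigma_\varepsilon$, and hence $\Sigma_\varepsilon\to\Sigma_*$. Under the strong form, $s$ is bounded and we may set $\chi=1$. ∎

### Preliminary lemmas

Lemma 1 gives identification. Lemma 2 shows that $G$ is differentiable at $\theta_\tau$ even where $q$ is not. Lemma 3 is a maximal inequality obtained by standard chaining, and Lemma 4 gives a preliminary rate for the self-weighted CQE.

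**Lemma 1.** *Under Assumption 1:*

*(i) if $q(X_t;\theta)=q(X_t;\theta^*)$ almost surely, then $\theta=\theta^*$;*

*(ii) if $\gamma\ne0$ and $v'a(X_t;\gamma)=0$ almost surely, then $v=0$.*

*Proof.* Since $X_t$ has a density, a polynomial identity that holds with positive probability holds everywhere. Suppose that $\pm z'\gamma$ equals the square of a rational function with positive probability. It is then the square of an affine function. As it has no linear or mixed terms, $\gamma$ has at most one nonzero coordinate.

(i) Let $l=x'(\phi^*-\phi)$, and suppose that $l\not\equiv0$. Squaring $S(z'\gamma)=S(z'\gamma^*)+l$ gives
$$
S(z'\gamma^*)=(|z'\gamma|-|z'\gamma^*|-l^2)/(2l).
$$
The right side is rational on a set of positive probability where both signs are constant. So $\gamma^*$, and by symmetry $\gamma$, has at most one nonzero coordinate.

Thus $l=k_0+\sum_jk_j|x_j|$ almost surely, for some constants $k_j$. On every orthant of positive probability, $\phi_j^*-\phi_j=k_j\operatorname{sgn}(x_j)$. Both signs of $x_j$ occur, so $l\equiv0$, a contradiction. Hence $\phi=\phi^*$, and then $\gamma=\gamma^*$.

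(ii) Suppose that $2|z'\gamma|^{1/2}x'v_1+z'v_2=0$ almost surely with $v_1\ne0$. By the opening observation, $|z'\gamma|^{1/2}$ equals $k$ or $k|x_j|$ for some $k>0$. In the first case, comparing linear terms gives $v_1=0$. In the second, the identities $\pm2kx_jx'v_1+z'v_2\equiv0$ hold with both signs, and again $v_1=0$. So $v_1=0$, and then $v_2=0$. ∎

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold with $D_\tau\ge c_0R^2/L$, where $L=1$ or $L=R^2$. Let $x\in\mathcal X$ and $H=|h_\tau|/R^2$, and let $T$ be compact and interior to $I$.*

*(i) For $\tau,\tau+s\in I$, we have $|Q_{\tau+s}-Q_\tau|\ge cR|s|/(L\sqrt{H+|s|})$.*

*(ii) For $\tau\in T$ and $\delta=\|\theta-\theta_\tau\|\le1$, we have $|G(x;\theta)-\tau|\le CL^2\delta$.*

*(iii) For each fixed $x$, we have $G(x;\theta)-\tau=a_\tau'(\theta-\theta_\tau)/D_\tau+o(\delta)$ as $\delta\to0$, uniformly in $\tau\in T$.*

*Proof.* (i) At a zero of $u\mapsto h_u(x)$, its derivative is $D_u(x)>0$, so the zeros are isolated. Integrate $\partial Q_u/\partial u=D_u/(2|h_u|^{1/2})$ between $\tau$ and $\tau+s$, using $|h_u|\le R^2(H+C|s|)$.

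(ii) Let $d$ be the distance from $T$ to the complement of $I$, and put $s=\min\{|G(x;\theta)-\tau|,d\}$. One of $Q_{\tau\pm s}$ lies between $Q_\tau$ and $q(x;\theta)$. By (i) and (A.1),
$$
\frac s{\sqrt{H+s}}\le\frac{CL\delta}{\sqrt{H+\delta}}.
$$
If $s>\delta$, then $(H+s)/(H+\delta)\le s/\delta$, and hence $s\le CL^2\delta$. This bound is trivial if $s\le\delta$. Finally, $|G-\tau|\le s/d$.

(iii) Constants may now depend on $x$. Put $u=G(x;\theta)$. By (ii), $u-\tau=O(\delta)$, so for small $\delta$ we have $u\in I$ and $Q_u(x)=q(x;\theta)$. That is,
$$
S(h_u)=S(z'\gamma)+l,\qquad l=x'(\phi-\phi_u)=O(\delta).
$$
Apply the signed square $v\mapsto v|v|$, which Zheng, Zhu, Li and Xiao (2018) used to linearize GARCH quantiles. Its derivative $2|v|$ is Lipschitz, so
$$
h_u=z'\gamma+2|z'\gamma|^{1/2}l+O(\delta^2)=z'\gamma+2|h_\tau|^{1/2}l+O(\delta^{3/2}).
$$
Equivalently, $a_\tau'(\theta_u-\theta)=O(\delta^{3/2})$. Since $\theta_u-\theta_\tau=(u-\tau)\dot\theta_\tau+o(\delta)$ uniformly in $\tau$, we obtain $(u-\tau)D_\tau=a_\tau'(\theta-\theta_\tau)+o(\delta)$. ∎

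**Lemma 3.** *Let $U\subset\mathbb R^m$ have diameter at most $\delta$. For $u\in U$, let $\xi_t(u)$ be $\mathcal F_t$-measurable and bounded by $B$. Suppose that, for $u\in U$ and $0<r\le\delta$, there are $\mathcal F_t$-measurable variables $O_t(u,r)\le2B$ with*
$$
\sup_{\|u^*-u\|\le r}|\xi_t(u^*)-\xi_t(u)|\le O_t(u,r),\qquad E_t^\circ O_t^2(u,r)\le\varsigma^2(r/\delta)^{1/2}.
$$
*Put $N(u)=\sum_{t=1}^n[\xi_t(u)-E\{\xi_t(u)\mid\mathcal F_{t-1}\}]$. Then, for $n\ge2$ and $1/n\le\lambda\le1$,*
$$
E\sup_{\|u-u^*\|\le\lambda\delta}|N(u)-N(u^*)|\le C\big(\varsigma\lambda^{1/8}\sqrt n+B\log^2n\big),
$$
*where $C$ depends only on $m$ and $p$.*

*Proof.* Consider a sum of $n$ martingale differences that are bounded by $B$ and have conditional variances at most $s^2$. It exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2ns^2+2Bx)\}$ (Freedman, 1975).

Now let $Y_{ti}$, $i\le M$, be $\mathcal F_t$-measurable with $|Y_{ti}|\le CB$, $E_t^\circ Y_{ti}=0$ and $E_t^\circ Y_{ti}^2\le s^2$. Split the times into residue classes modulo $p+1$, apply Freedman's inequality with a union bound, and integrate. This gives
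$$
E\max_{i\le M}\Big|\sum_tY_{ti}\Big|\le C\big(s\sqrt{n\log2M}+B\log2M\big).\tag{A.14}
$$

For $k\ge0$, choose a $2^{-k}\delta$-net of $U$ with at most $C2^{km}$ points, and let $P_k$ map each point of $U$ to a nearest net point. Put $k_0=\lfloor\log_2(1/\lambda)\rfloor$ and $k_1=\lceil4\log_2n\rceil$.

Join $P_{k_1}u$ to $P_{k_1}u^*$ by descending through the nets to level $k_0$, crossing from $P_{k_0}u$ to $P_{k_0}u^*$, and ascending again. Links at level $k$ have length at most $3\cdot2^{-k}\delta$, and the logarithm of their number is at most $C(k+1)$. By (A.14), the links contribute at most
$$
C\sum_{k=k_0}^{k_1}\big\{\varsigma2^{-k/4}\sqrt{n(k+1)}+B(k+1)\big\}\le C\big(\varsigma\lambda^{1/8}\sqrt n+B\log^2n\big).
$$

At the two ends,
$$
|N(u)-N(P_{k_1}u)|\le\sum_t\{O_t+E(O_t\mid\mathcal F_{t-1})\},\qquad O_t=O_t(P_{k_1}u,2^{-k_1}\delta).
$$
Each summand has $E_t^\circ$-mean at most $2\varsigma2^{-k_1/4}\le2\varsigma/n$, so these means contribute at most $2\varsigma$. After they are subtracted, (A.14) bounds the maximum over the net by a multiple of the term $k=k_1$ above. ∎

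**Lemma 4.** *Suppose that Assumptions 1 and 3 hold on a compact interval $T\subset(0,1)$.*

*(i) $\sup_T\|\hat\theta_\tau-\theta_\tau\|\to0$ almost surely.*

*(ii) Suppose in addition that Assumption 2 holds, $T$ is interior to $I$, and $\gamma_\tau\ne0$ on $T$. Then there are $c,r_0>0$ such that, with probability tending to one, $A_n(u)\ge cn\|u\|^2$ for all $\tau\in T$ and $\|u\|\le r_0$. Moreover, $\sup_T\|\hat\theta_\tau-\theta_\tau\|=O_p(n^{-1/4})$.*

*Proof.* (i) The function $w\{\rho_\tau(y-q(x;\theta))-\rho_\tau(y)\}$ is bounded. By (A.1), it is Hölder continuous of order $1/2$ in $(\tau,\theta)$, uniformly in $(y,x)$. Its sample mean therefore converges uniformly to a continuous limit.

Since $Q_\tau(x)$ is continuous in $\tau$, the difference $F(Q_\tau+s|x)-\tau$ is nonzero and has the sign of $s$ for $s\ne0$. By (A.3) and Lemma 1(i), the limit is uniquely minimized at $\theta_\tau$ for each $\tau$. Compactness of $T\times\Theta$ gives (i).

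(ii) Define the cutoff
$$
\chi_M=\min\{1,\ (M-R)_+,\ (M|h_\tau|-1)_+\}.
$$
The matrices $E(w\chi_M\dot q_\tau\dot q_\tau')$ are continuous in $\tau$ and increasing in $M$. For each $\tau$ they are positive definite for large $M$, by Lemma 1(ii). By compactness, one value of $M$ works for all $\tau\in T$, and we fix it.

On $\{\chi_M>0\}$ we have $\Delta_t(u)=u'\dot q_\tau+O(\|u\|^2)$ uniformly. On the same set, $1/\bar f\le\partial Q_v/\partial v\le C$ for all $v$ within a fixed distance of $\tau$. Hence $|F(Q_\tau+s|x)-\tau|\ge c|s|$ there for small $s$. Every summand in (A.3) is nonnegative, so for small $u$,
$$
A_n(u)\ge c\sum_tw\chi_M(u'\dot q_\tau)^2-Cn\|u\|^4.
$$
The uniform ergodic theorem gives the quadratic lower bound.

Finally, apply Lemma 3 on $T\times\Theta$ to the function in part (i). It shows that $N_n(u)=O_p(\sqrt n)$ uniformly over $\tau\in T$ and $\theta_\tau+u\in\Theta$. With $\hat u=\hat\theta_\tau-\theta_\tau$, part (i) and the inequalities $cn\|\hat u\|^2\le A_n(\hat u)\le|N_n(\hat u)|$ give the rate. ∎

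## References

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jiang, F., Li, D. and Zhu, K. (2020). Non-standard inference for augmented double autoregressive models with null volatility coefficients. *Journal of Econometrics* 215, 165–183.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. *Journal of the American Statistical Association* 101, 980–990.

Komunjer, I. and Vuong, Q. (2010). Semiparametric efficiency bound in time-series models for conditional quantiles. *Econometric Theory* 26, 383–405.

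Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *Journal of the Royal Statistical Society B* 67, 381–393.

Ling, S. (2007). A double AR($p$) model: structure and estimation. *Statistica Sinica* 17, 161–175.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* 6, 295–317.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1027–1057.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics* 33, 659–680.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

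Wang, Z., Chen, K., Lin, Y. and Ying, Z. (to appear). Semiparametric efficient estimation of quantile regression. *Statistica Sinica*, doi:10.5705/ss.202024.0378.

Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2018). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. *Journal of the Royal Statistical Society B* 80, 975–993.

Zhu, Q. and Li, G. (2022). Quantile double autoregression. *Econometric Theory* 38, 793–839. Statement numbers refer to arXiv:1902.05813.

Zhu, Q., Tan, S., Zheng, Y. and Li, G. (2023). Quantile autoregressive conditional heteroscedasticity. arXiv:2306.08794.

Zhu, Y. (2018). Learning non-smooth models: instrumental variable quantile regressions and related problems. arXiv:1805.06855.
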